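# A Lower Bound for Cross-Validated Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modha and Masry (1998) chose the number of hidden units of a least-squares neural network by delete-one cross-validation and obtained the rate $\sqrt{\ln n/n}$. They asked whether the estimator is order-universal, that is, whether it attains a nearly parametric rate when the regression function is a finite network. We show that in general it is not. Our lower bound covers every nondecreasing sigmoid in their framework and every rule for breaking ties. It requires a large input dimension $q$, an $\ell^1$ bound on the output weights no larger than the range of the response, and a discrete design with heteroscedastic noise. Under these conditions: (i) at one fixed regression function, which is a two-unit network for the ramp sigmoid, the worst-case risk is $n^{-1/2-\Theta(1/q)}$; (ii) a single distribution attains the lower bound along a subsequence; and (iii) the same holds for their cross-validated mixture estimator. The proof forces the fitted network to be close to a word of an error-correcting code, and shows that cross-validation then almost equals the training error.

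**Keywords:** cross-validation, neural networks, lower bounds, order-universality, mixture regression

## 1. Introduction

Let $(X_j,Y_j)$, $j\ge1$, be independent copies of a pair $(X,Y)$ with $X\in[-1,1]^q$ and $|Y|\le\xi$. Write $s(x)=E[Y\mid X=x]$, and measure the error of an estimate $f$ by

$$\mathcal E(f)=\int (f-s)^2\,dP_X .$$

Let $S_m$ be a class of networks with $m$ hidden units and bounded weights. Complexity regularization chooses $m$ so that the risk is at most a constant times

$$\min_m\Big\{\min_{f\in S_m}\mathcal E(f)+\frac{m\ln n}{n}\Big\} \tag{1}$$

(Barron, 1994; Barron, Birgé, & Massart, 1999). This is $O(\ln n/n)$ when $s$ is a finite network. The bound of Modha & Masry (1998) for cross-validation has an additional term proportional to the selected number of units, which they control by capping that number near $\sqrt n$. Their rate therefore stays at $\sqrt{\ln n/n}$ however simple $s$ is.

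They leave three questions about cross-validation open: whether it is order-universal (their Remark 2.4), whether it fails to be order-consistent (their Remark 3.1), and how fast the cross-validated mixture converges (their Section 2.3).

We show that the additional term reflects the true behavior of the estimator. For nondecreasing sigmoids, large $q$, and output-weight bound $C\le2\xi$, we construct distributions with one simple regression function under which cross-validation selects at least $n^{1/2-O(1/q)}$ units and has error at least $n^{-1/2-O(1/q)}$ (Theorem 2.1). An upper bound shows that this exponent has the correct form (Theorem 2.2). Both bounds extend to the mixture when the noise variance is bounded below (Theorem 2.3).

### 1.1. Cross-validation

Put $T(f)=\sum_{j\le n}[Y_j-f(X_j)]^2$. Let $\hat s_m$ minimize $T$ over $S_m$, and let $\hat s_m^j$ be the corresponding fit without observation $j$. Ties may be broken by any measurable rule that sees only the sample being fitted. Define

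$$T_m=T(\hat s_m),\qquad \mathrm{CV}_m=\sum_{j\le n}[Y_j-\hat s^j_m(X_j)]^2 .$$

The cross-validated estimator is $\hat s^{(c)}_n=\hat s_{\hat m}$, where $\hat m$ minimizes $\mathrm{CV}_m$ over $m\le M_n=\lfloor\kappa_1\sqrt{n/\ln n}\rfloor$ and $\kappa_1\ge1$ is fixed. Comparing the two minimization problems gives

$$\pi_j:=[Y_j-\hat s^j_m(X_j)]^2-[Y_j-\hat s_m(X_j)]^2\ge0,\qquad\text{so}\quad \mathrm{CV}_m\ge T_m \tag{2}$$

(Modha & Masry, 1998, Lemma 4.2).

### 1.2. Earlier work

For linear models, under regularity conditions, delete-one cross-validation is asymptotically efficient (Li, 1987), although it need not identify the true order (Shao, 1993). Breiman (1996) gave heuristic and numerical evidence that it performs poorly for unstable procedures. Kearns & Ron (1999) and Nachum, Urbanke, & Weinberger (2026) proved lower bounds on the accuracy of cross-validation as an estimate of classification error. Pein & Shah (2025) exhibited failures of cross-validation in change-point regression. These results do not give a lower bound on the risk of a selected network.

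Minimax lower bounds for network classes also have exponents near $1/2$ in high dimension (Yang & Barron, 1999). They range over many complicated regression functions and apply to all estimators. Here the regression function is fixed, and the loss is caused by cross-validation.

The discontinuities of a nonconvex least-squares fit are known to contribute to its degrees of freedom (Tibshirani, 2015; Mikkelsen & Hansen, 2018). That observation guides our example, in which deleting one observation rarely crosses a large discontinuity.

Section 2 states the results, and Section 3 constructs the example. Section 4 proves an abstract theorem on the failure of cross-validation and applies it to networks.

## 2. Regression estimation using neural networks

### 2.1. Neural networks

**Assumption 2.1.** *The sigmoid $\phi:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. For some $A_1\ge1$ and $A_2>0$, it satisfies $|\phi(u)-1_{\{u>0\}}|\le A_1|u|^{-A_2}$ for $u\ne0$.*

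This is the sigmoid assumption of Modha and Masry with monotonicity added. We use their classes unchanged. Fix $C\ge1$ and put

$$\tau_m=2^{(2A_2+1)/A_2}A_1^{1/A_2}m^{(A_2+1)/(2A_2)} .$$

The class $S_m$ consists of the functions

$$c_0+\sum_{i=1}^m c_i\,\phi(a_i\cdot x-b_i),\qquad |c_0|\le\xi,\quad \sum_{i\ge1}|c_i|\le C,\quad \|a_i\|_1,|b_i|\le\tau_m,$$

clipped to $[-\xi,\xi]$. The lower bounds need one more assumption.

**Assumption 2.2.** *$C\le2\xi$ and $q\ge10^4(1+1/A_2)$.*

We have not optimized numerical constants. Call the first input coordinate $x_0$, and define

$$s_\star(x)=\tfrac C2\big(1_{\{x_0>-2/3\}}+1_{\{x_0>2/3\}}-1\big).$$

Let $\mathcal D$ be the set of distributions of $(X,Y)$ for which the first coordinate of $X$ lies in $\{0,\pm\frac13,\pm1\}$, the regression function is $s_\star$, and $E[Y-s_\star(X)]^2\ge\xi^2/2$.

Throughout, $K$ denotes a positive constant whose value may change. It may depend on $q,\xi,C,A_1,A_2,\kappa_1$, but not on $n$ or the distribution.

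### 2.2. The cross-validated regression estimator

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold, and consider the event*

$$\mathcal E(\hat s_n^{(c)})\ge n^{-1/2-2000/q}\quad\text{and}\quad \hat m\ge n^{1/2-2000/q}. \tag{3}$$

(a) *There are $P_n\in\mathcal D$ under which the probability of (3) tends to one.*

(b) *There are a single $P\in\mathcal D$ and integers $n_i\to\infty$ such that the probability of (3) tends to one uniformly over $n_i\le n\le2n_i$.*

*These distributions do not depend on how ties are broken.*

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $r_n=n^{-1/2-1/(4q+2)}$. For every $q\ge1$, every distribution, and all $n\ge3$,*

$$E\,\mathcal E(\hat s_n^{(c)})\le4\min_{f\in S_{M_n}}\mathcal E(f)+Kr_n .$$

The exponent of $r_n$ is familiar for sigmoidal networks (see, for example, Chen & White, 1999), and Theorem 2.2 follows from standard tools. Its role is to show how little Theorem 2.1 can be improved.

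**Corollary 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. For all large $n$,*

$$\tfrac12\,n^{-1/2-2000/q}\le\sup_{P\in\mathcal D}E\,\mathcal E(\hat s_n^{(c)})\le Kn^{-1/2-1/(4q+2)} .$$

*Under the distribution of Theorem 2.1(b), the excess time-averaged expected prediction error of the on-line estimator is at least $\frac13n^{-1/2-2000/q}$ for infinitely many $n$.*

All proofs are in Section 4.2.

**Remark 2.1** (*order-universality and order-consistency*). Replace the two steps of $s_\star$ by $\phi(\tau_m(x_0\pm\frac23))$. For the ramp $\phi(u)=\min\{1,\max\{0,u+\frac12\}\}$, this reproduces $s_\star$ on the design with $m=2$. Then (1) is $O(\ln n/n)$, so the cross-validated estimator is neither order-universal nor order-consistent. For the logistic sigmoid, $m=\lceil\ln^2n\rceil$ gives error at most $C/n$ on the design. Then (1) is $O(\ln^3n/n)$, while (3) still holds.

**Remark 2.2** (*the Fourier condition*). On the design, $s_\star$ equals $\frac C8(3x_0-\sin\frac{3\pi x_0}2)$, and $\frac18(3+\frac{3\pi}2)<1$. Replace the linear term by a sine of very low frequency, adjusting the two coefficients slightly. Then multiply by a cutoff equal to one on the cube whose Fourier transform has $L^1$ norm near one and first absolute moment near zero. The result satisfies Assumption 2.3 of Modha and Masry with $C'=C$. Thus, under their hypotheses, their exponent $1/2$ for cross-validation cannot be replaced by a larger one independent of $q$, even for this one function.

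**Remark 2.3** (*scope*). We do not determine the exact exponent for a given $q$, and the lower bound does not cover small $q$ or homoscedastic noise. As in the source, least squares means exact minimization. We make no claim about the prequential estimators.

### 2.3. The cross-validated mixture regression estimator

Let $T_m^j$ be the residual sum of squares of $\hat s_m^j$ on its own sample. The mixture of Modha and Masry is $\hat s_n^{(cmix)}=\sum_{m\le M_n}\beta_m\hat s_m$, where the weights sum to one and

$$\beta_m\propto Q(m)e^{-\Lambda_m/2},\qquad \Lambda_m=\sum_{j\le n}\Big\{\ln T_m^j+\frac{(n-1)[Y_j-\hat s_m^j(X_j)]^2}{T_m^j}\Big\}.$$

Here $Q$ is their prior on the integers, which satisfies $\ln(1/Q(m))\le K\ln(2m)$. If some $T_m^j$ vanishes, use any probability weights.

**Theorem 2.3.** (a) *Suppose Assumption 2.1 holds and $E[Y-s(X)]^2\ge\sigma_0^2>0$. Then, with $K$ also depending on $\sigma_0$,*

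$$E\,\mathcal E(\hat s_n^{(cmix)})\le K\Big\{\min_{f\in S_{M_n}}\mathcal E(f)+r_n\Big\}.$$

(b) *Under Assumptions 2.1 and 2.2, the error bounds of Theorem 2.1 and Corollary 2.1 also hold for $\hat s_n^{(cmix)}$, with the same distributions.*

## 3. The example

The function $s_\star$ rises by exactly $C$, so a network that fits it has spent its whole budget of output weights. We use this to restrict the hidden units until the network acts as a pair of positive measures on a lattice. Further noiseless observations force this pair to encode a codeword.

Put $d=\lfloor q/4\rfloor-2$ and $r=2d+2$. Then $d\ge q/5\ge2000(1+1/A_2)$. For a large integer $p$, set

$$B=p^d,\quad D=dp^2,\quad N=BD,\quad \zeta=p^{-3},\quad\eta=p^{-9},\quad\gamma=p^{-7},\quad\epsilon=\gamma^{24}.$$

We use $4d+8$ input coordinates and set the rest to zero. Write $x=(x_0,x')$ with $x'\in\mathbb R\times\mathbb R^{r+1}\times\mathbb R^{r+1}$. Every $x'$ below is bounded by a constant depending only on $d$, and dividing by that constant puts the design in the cube. We suppress this scaling, which changes hidden weights by only a constant factor.

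### 3.1. Frame points and test points

For $\theta\in[0,1]^r$ let

$$v^1(\theta)=(\tfrac13;\,1,\theta;\,0),\qquad v^2(\theta)=-(\tfrac13;\,0;\,1,\theta).$$

Let $\mathcal P$ be the convex hull of these vectors and $\{0\}\times[-1,1]^{2r+2}$. This polytope has the origin in its interior. Hence $\mathcal P=\{v:v\cdot\nu\le1\text{ for all }\nu\in\mathcal N\}$ for a finite set $\mathcal N$, in which we include $0$. The *frame points* are

$$x_\nu^\pm=\pm\big(1,-\nu/(1+\eta)\big),\quad\nu\in\mathcal N,$$

together with the four points $(\pm\frac13,(\pm1;0;0))$.

A *cut* is a set $J=\{\omega\in\mathbb R^r:A(\omega)\ge c\}$, specified by a linear form $A$ with integer coefficients of modulus at most $D$ and a number $c\in[\zeta,p^4]$. No cut contains the origin. Let $z_J$ be the coefficient vector, constant term first, of $\theta\mapsto p^{-5}(A(p^2\theta)-c)$. For large $p$ we have $\|z_J\|_1\le1$. Two cuts define the *test point*

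$$x(J,J')=\big(0,(0;z_J/8;z_{J'}/8)\big).$$

The *null point* is $x(\emptyset,\emptyset)$, where the empty cut has $A=0$ and $c=\frac12$.

### 3.2. Gates and checks

Write $\omega=(\omega_0,a,a^+,b)$ with $a,a^+\in\mathbb R^d$, and let $\mathbb A=\{0,\dots,p-1\}^d$. Define

$$\Theta=\{(1,a,a^+,b):\ a,a^+\in\mathbb A,\ a_i^+\equiv a_i+1\ (\mathrm{mod}\ p)\text{ for all }i,\ b\in\{0,1\}\}.$$

We identify $\Theta$ with $\mathbb A\times\{0,1\}$.

A *gate* is a triple $(A,c,c')$ with integers $0\le c<c'$. Its two *gate points* are $x(J_-,J_+)$ and $x(J_+,J_-)$, where $J_-=\{A\ge c+\zeta\}$ and $J_+=\{A\ge c'-\zeta\}$. We use the following gates, with $1\le i\le d$:

- $(A,c,c+1)$ for every coordinate $A$ and every $0\le c<p^2$;
- $(\omega_0,1,p^4)$ and $(\omega_0+a_i-a_i^+,0,p)$;
- $(A,0,p^4)$ for $A=a_i-(p-1)\omega_0,\ \ a_i^+-(p-1)\omega_0,\ \ b-\omega_0,\ \ a_i^+-a_i-\omega_0$.

There are at most $Kp^2$ gates. An integer point of $[0,p^2]^r$ satisfies $A(\omega)\notin(c,c')$ for every gate exactly when it belongs to $\Theta\cup\{0\}$.

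Let $\Omega=\mathbb A\times\{0,\dots,D-1\}$, a set of size $N$. For $\alpha\in\mathbb R^{\mathbb A}$ put

$$R\alpha(k,y)=\sum_{a:\,k\cdot a\ge y}\alpha(a),\qquad (k,y)\in\Omega .$$

Write $|\cdot|_\Omega$ for the root mean square over $\Omega$, and similarly for other finite families.

**Lemma 3.1.** *For large $p$ there is a family $\Omega'$ of $\lfloor B/p\rfloor$ elements of $\Omega$ such that, for all $\alpha$,*

$$\|\alpha\|_2\le2D\,|R\alpha|_\Omega, \tag{4}$$

$$|R\alpha|_\Omega\le2|R\alpha|_{\Omega'}+p\|\alpha\|_1/\sqrt B. \tag{5}$$

**Proof:** The Fourier transform of $\alpha$ on $\mathbb Z_p^d$ is

$$\hat\alpha(k)=\sum_{y<D}e^{2\pi iy/p}\,[R\alpha(k,y)-R\alpha(k,y+1)],$$

where $R\alpha(k,D)=0$. Thus $|\hat\alpha(k)|\le2\sum_y|R\alpha(k,y)|$. Cauchy–Schwarz and Parseval give (4).

For (5) we use Theorem 1 of Srebro, Sridharan, & Tewari (2010) with squared loss. Suppose a class is bounded by one and has worst-case Rademacher complexity $\mathfrak R$ on $L$ points. With probability at least $\frac12$, an independent sample of size $L$ satisfies $Pg^2\le2P_Lg^2+K(\mathfrak R^2\ln^3L+1/L)$ for all $g$ in the class. The class $\{R\alpha:\|\alpha\|_1\le1\}$ has $\mathfrak R^2\le K\ln(2B)/L$. Draw $L=\lfloor B/p\rfloor$ uniform points of $\Omega$ and use homogeneity. □

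For $(k,y)\in\Omega$ define

$$J^0_{k,y}=\{\omega_0+k\cdot a\ge y+\tfrac12\},\qquad J^*_{k,y}=\{\omega_0+k\cdot a-D(\omega_0-b)\ge y+\tfrac12\}.$$

For $1\le i\le d$, let $J^i_{k,y}$ be $J^0_{k,y}$ with $a_i^+$ in place of $a_i$. On $\Theta$, the cut $J^0_{k,y}$ is $\{k\cdot a\ge y\}$, and $J^*_{k,y}$ is its part with $b=1$.

### 3.3. The distribution

A *site* is a labeled design point. Different sites may share a location. *Level $p$* consists of the following sites, with mass spread evenly within each row.

| Sites | Locations | Mass | Response |
|---|---|---|---|
| Structural | frame, gate and null points | $p^{-3}$ each | $s_\star(x)$ |
| Shift | $x(J^0_{k,y},J^i_{k,y})$, $(k,y)\in\Omega$, $0\le i\le d$ | $\epsilon^3$ in total | $0$ |
| Check | $x(J^*_{k,y},J^*_{k,y})$, $(k,y)\in\Omega'$ | $\epsilon^3$ in total | $0$ |
| Noisy | $x(J^*_{k,y},J^*_{k,y})$, $(k,y)\in\Omega$ | $\epsilon^6$ in total | clipped normal |

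The last response is centered normal with standard deviation $\sigma=\xi/\ln p$, clipped to $[-\xi,\xi]$. A level has total mass at most $K/p$.

Take a finite or infinite sequence of levels with $p_1$ large and $p_{i+1}\ge2^{p_i}$. Put the remaining mass, which is at least $\frac12$, on a *base site* at $(\frac13,(1;0;0))$, where $Y=\pm\xi$ with equal probabilities. The resulting distribution belongs to $\mathcal D$. Level $p$ is used at sample sizes

$$N^2\epsilon^{-8}\le n\le N^2\epsilon^{-9}. \tag{6}$$

These ranges cover all large $n$.

## 4. Abstract estimation framework and derivations

The lower bound has three steps.

1. Near $s_\star$, the networks with $2B+2$ units are described by a cone of pairs of measures (Lemmas 4.2 and 4.3).
2. The relevant directions in this cone form very small, well-separated clusters (Lemma 4.4).
3. With high probability, no deletion changes the winning cluster. Cross-validation then charges almost nothing for the search among clusters (Theorem 4.1).

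### 4.1. Abstract estimation framework

All objects here may depend on $n$. Let $0<\gamma\le n^{-c}$ for some fixed $c>0$, and put $\epsilon=\gamma^{24}$. Write $\|h\|^2=n\int h^2dP_X$.

**Assumption 4.1.** *$X$ ranges over a finite set of sites containing disjoint subsets $\mathcal X_0$ and $\mathcal X_1$, with $|\mathcal X_1|=N$ and $1+|\mathcal X_0|\le\epsilon^4N$. Every site has probability at least $N/(n\epsilon^2)$. Given $X$, the noise $Z=Y-s(X)$ is standard normal on $\mathcal X_1$, centered and bounded by $\ln n$ on $\mathcal X_0$, and zero elsewhere.*

In particular,

$$\max_x|h(x)|\le\epsilon\|h\|/\sqrt N. \tag{7}$$

Let $\Pi_0$ and $\Pi_1$ denote multiplication by the indicators of $\mathcal X_0$ and $\mathcal X_1$. Let $S$ be a compact class of functions on the sites. Let $\mathcal K$ be a cone, not necessarily convex, of functions vanishing on $\mathcal X_0$. Put

$$\mathcal U=\{u\in\mathcal K:\|u\|=1,\ \|\Pi_1u\|\ge\gamma\},$$

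and call $\Pi_1u/\|\Pi_1u\|$ the *direction* of $u\in\mathcal U$.

**Assumption 4.2.** (a) *For $u\in\mathcal U$ and $0\le t\le\sqrt N$, some $f\in S$ has $\|f-s-tu\|\le\epsilon\sqrt N$.*

(b) *For $f\in S$ with $\|f-s\|\le5\sqrt N$, some $F\in\mathcal K$ has $\|(I-\Pi_0)(f-s)-F\|\le\epsilon\sqrt N$.*

**Assumption 4.3.** *The distance between any two directions is either at most $\epsilon$ or at least $\gamma$.*

This resembles the overlap gap property of random optimization problems (Gamarnik, 2021).

**Assumption 4.4.** *For independent standard normal variables $g_x$,*

$$w:=E\sup_{F\in\mathcal K,\ \|F\|\le1}\ \sum_{x\in\mathcal X_1}g_x\sqrt{nP_X(x)}\,F(x)\ \ge\ 10\gamma\sqrt N .$$

Note that $w\le\sqrt N$. Let $T_S$ and $\mathrm{CV}_S$ be the training and cross-validation losses of least squares over $S$.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.4 hold. Then $(\mathrm{CV}_S-T_S)/w^2\to0$ in probability. Moreover, with probability tending to one, $T(s)-T_S\ge(1-o(1))w^2$, and every function $f$ with $T(s)-T(f)\ge w^2/4$ satisfies $\|f-s\|\ge5\gamma^2\sqrt N$.*

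**Example 4.1** (*neural networks*). Take a distribution from Section 3.3 whose last level is $p$, and let $n$ satisfy (6). Let $\mathcal X_1$ be the noisy sites of level $p$. Let $\mathcal X_0$ consist of its structural sites, all sites of earlier levels, and the base site. For large $p$, each site of $\mathcal X_0$ has mass at least $p^{-3}$, so $|\mathcal X_0|\le p^3$.

Remove the clipping of the responses on $\mathcal X_1$. This changes the law of the sample by $o(1)$ in total variation. Take $S=S_{2B+2}$ and measure responses and networks in units of $\sigma$. Assumption 4.1 then holds.

Call a pair $\mu=(\mu_1,\mu_2)$ of positive measures on $\Theta$ *admissible* if it has at most $2B$ atoms altogether and the two measures have the same marginal in each of $a_1,\dots,a_d,b$. Let $F_\mu$ vanish on $\mathcal X_0$, and at the other sites put

$$F_\mu(x(J,J'))=\mu_1(J)-\mu_2(J').$$

Let $\mathcal K=\{F_\mu:\mu\text{ admissible}\}$. We verify Assumptions 4.2–4.4 in the proof of Theorem 2.1.

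### 4.2. Derivations

The first lemma is a Gaussian form of the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate (see Caffarelli & Cabré, 1995).

**Lemma 4.1.** *Let $\mathcal A$ be a nonempty compact set of pairs $(\theta,c)\in\mathbb R^N\times\mathbb R$ with $|\theta|\le L$. Let $g$ be standard normal in $\mathbb R^N$, and let $\lambda>0$. With probability at least $2-Ee^{\lambda L|g|}$, some $(\theta,c)\in\mathcal A$ satisfies*

$$g\cdot\theta-c\ge g\cdot\theta'-c'+\tfrac\lambda2|\theta-\theta'|^2\quad\text{for all }(\theta',c')\in\mathcal A. \tag{8}$$

**Proof:** Let $\mathcal G$ be the closed set of $g$ for which such a pair exists. Adding (8) at two points of $\mathcal G$ gives $(g-g')\cdot(\theta-\theta')\ge\lambda|\theta-\theta'|^2$. Hence $\theta$ is determined by $g$, and $g\mapsto g-\lambda\theta(g)$ is 1-Lipschitz on $\mathcal G$.

This map is onto $\mathbb R^N$. Given $z$, maximize $z\cdot\theta-c+\frac\lambda2|\theta|^2$ over $\mathcal A$. Then $g=z+\lambda\theta$ satisfies (8).

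A 1-Lipschitz map does not increase Lebesgue measure. So the standard normal density $\varphi$ satisfies

$$1\le\int_{\mathcal G}\varphi(g-\lambda\theta(g))\,dg\le E\big[1_{\mathcal G}e^{\lambda L|g|}\big]\le P(\mathcal G)+Ee^{\lambda L|g|}-1.\qquad\square$$

**Proof of Theorem 4.1:** Write $h=f-s$, and put

$$W(h)=\sum_jZ_jh(X_j),\qquad G_j(h)=2Z_jh(X_j)-h(X_j)^2 .$$

Least squares maximizes $G(h)=\sum_jG_j(h)=T(s)-T(f)$. Denote the full and deleted fits by $s+\hat h$ and $s+\hat h^j$.

Let $\mathcal R$ be the event that the full sample and every deleted sample have the following properties.

- Each site count $n_x$ lies in $(1\pm\epsilon)nP_X(x)$, and $\max_j|Z_j|\le\ln n$.
- For all $h$, $|W(\Pi_1h)|\le2\sqrt N\|\Pi_1h\|$ and $|W(\Pi_0h)|\le\epsilon\sqrt N\|\Pi_0h\|$.
- The supremum of $W$ over $\{F\in\mathcal K:\|F\|\le1\}$ is within $K\epsilon\sqrt N$ of $w$.

Given the design, the normalized noise sums $g_x=n_x^{-1/2}\sum_{j:X_j=x}Z_j$, $x\in\mathcal X_1$, are independent standard normals. Chernoff's bound, Hoeffding's inequality on $\mathcal X_0$, and Gaussian concentration therefore give $P(\mathcal R^c)\le n^{-10}$ for large $n$.

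On $\mathcal R$ we have $G(h)\le5\sqrt N\|h\|$, which proves the last assertion of the theorem.

*Step 1: the size of a fit.* Work on $\mathcal R$. Steps 1 and 2 apply equally to every deleted sample.

Choose a unit vector $u\in\mathcal K$ with $W(u)\ge w-K\epsilon\sqrt N$. It belongs to $\mathcal U$, because $W(u)\le2\sqrt N\|\Pi_1u\|$. Assumption 4.2(a) with $t=w$ gives

$$G(\hat h)\ge w^2-K\epsilon N=(1-o(1))w^2, \tag{9}$$

as claimed in the theorem. Since $G(\hat h)>0$, we also have $\|\hat h\|\le5\sqrt N$.

Now apply Assumption 4.2(b) to $\hat h$, and write the resulting $F$ as $tu$ with $\|u\|=1$. Then

$$G(\hat h)\le2tW(u)-t^2-\|\Pi_0\hat h\|^2+K\epsilon N .$$

Together with (9), this yields

$$(t-w)^2+\|\Pi_0\hat h\|^2+2t\,(w-W(u))\le K\epsilon N .$$

We have $W(u)\le w+K\epsilon\sqrt N$, so the first two terms are at most $K\epsilon N$. In particular $t\ge\gamma\sqrt N$, and

$$|t-w|,\quad\|\Pi_0\hat h\|,\quad|W(u)-w|,\quad\big|\|\hat h\|-w\big|\ \le\ K\sqrt{\epsilon N}. \tag{10}$$

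It follows that $u\in\mathcal U$.

*Step 2: clusters.* By Assumption 4.3, having directions within $\epsilon$ is an equivalence relation on $\mathcal U$ with finitely many classes. For each class $c$, let $e_c$ be the direction of one member, and define

$$\rho_c=\sup_{u'\in c}\|\Pi_1u'\|,\qquad h_c=w\rho_ce_c .$$

These centers are deterministic. Distinct centers are at distance at least $w\gamma^2\ge10\gamma^3\sqrt N$.

Let $c$ be the class of the vector $u$ in (10). Every $u'\in c$ satisfies $|W(u')-\|\Pi_1u'\|W(e_c)|\le2\epsilon\sqrt N$. Hence

$$\rho_cW(e_c)\le w+K\epsilon\sqrt N,\qquad\|\Pi_1u\|W(e_c)\ge w-K\sqrt{\epsilon N}.$$

Thus $W(e_c)\ge\gamma\sqrt N$ and $\rho_c-\|\Pi_1u\|\le K\sqrt\epsilon/\gamma=K\gamma^{11}$. By (10), $\hat h$ lies in the *cluster*

$$\mathcal C_c=\{h\in S-s:\ \|h\|\le2\sqrt N,\ \|(\Pi_0+\Pi_1)h-h_c\|\le\gamma^{10}\sqrt N\}.$$

*Step 3: the winning cluster is stable.* Let $\Gamma$ be the difference between the largest and second largest of the values $\max_{\mathcal C_c}G$. Set $\Gamma=\infty$ if only one cluster is nonempty. Put

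$$\Delta=\gamma^7,\qquad\chi=\min\{1,(\Gamma/\Delta-1)_+\}.$$

Define $\Gamma^j$ and $\chi^j$ in the same way from the sample without observation $j$.

Condition on a design with the stated site counts and on the noise outside $\mathcal X_1$. Then $G(h)=2(g\cdot\theta(h)-c(h))$, where $\theta(h)=(\sqrt{n_x}h(x))_{x\in\mathcal X_1}$ and $c(h)$ is fixed. Apply Lemma 4.1 to the union of the clusters, with $L=3\sqrt N$ and $\lambda=\gamma/N$. Members of different clusters have $|\theta-\theta'|\ge2\gamma^3\sqrt N$. Therefore $\Gamma\ge3\Delta$ with probability tending to one.

On $\mathcal R$, (7) shows that every member of a cluster satisfies

$$|G_j(h)|\le3(\ln n)|h(X_j)|\le\Delta/2. \tag{11}$$

Consequently, all $\chi^j$ equal one with probability tending to one. Also, on $\mathcal R$, the fits $\hat h$ and $\hat h^j$ lie in the same cluster whenever $\chi^j>0$.

We further claim that

$$E\Big[1_{\mathcal R}\sum_j(\chi^j-\chi)^2\Big]\le K\Delta^{-2}N\ln^2n. \tag{12}$$

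This is trivial if there is only one cluster. Otherwise let $h_1,h_2$ be maximizers in the two leading clusters, and let $h_1^j,h_2^j$ be their counterparts for the deleted sample. The leading value is a maximum of $G$ over single functions. The sum of the two leading values is a maximum over pairs from different clusters. Hence

$$|\Gamma-\Gamma^j|\le3\sum_{l=1,2}\big(|G_j(h_l)|+|G_j(h_l^j)|\big).$$

On $\mathcal R$ we have $\sum_jh_l(X_j)^2\le8N$. Since $h_l^j$ is independent of $X_j$, we also have $\sum_jEh_l^j(X_j)^2\le4N$. Now (11) gives (12).

*Step 4: the penalty within a cluster.* Put $\varrho=\hat h-h_c$ if $\hat h\in\mathcal C_c$, and $\varrho=0$ if $\hat h$ lies in no cluster. Define $\varrho^j$ from $\hat h^j$ likewise. With $\pi_j$ as in (2), on $\mathcal R$,

$$\sum_j\chi^j\pi_j=\sum_j\chi^j\Big\{\hat h^j(X_j)^2-\hat h(X_j)^2-2Z_j\varrho^j(X_j)+2Z_j\varrho(X_j)\Big\}.$$

We bound the expectations of the four terms over $\mathcal R$.

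The first is at most $(1+o(1))w^2$, by (10) and the independence of $\hat h^j$ and $X_j$. The second is at most $-(1-o(1))w^2$, by (10) and Step 3.

The third has mean zero over the whole sample space, because $\chi^j$ and $\varrho^j$ do not depend on observation $j$. Since $|\varrho^j|\le1$ by (7), the contribution of $\mathcal R^c$ is $o(1)$.

The fourth is twice

$$\chi W(\varrho)+\sum_j(\chi^j-\chi)Z_j\varrho(X_j).$$

On $\mathcal R$ we have $|W(\varrho)|\le K\gamma^{10}N$ and $\sum_jZ_j^2\varrho(X_j)^2\le K\gamma^{20}N\ln^2n$. By (12) and Cauchy–Schwarz, its expectation is at most $K\gamma^3N\ln^2n=o(w^2)$.

Thus $E[1_{\mathcal R}\sum_j\chi^j\pi_j]=o(w^2)$. The summands are nonnegative, and all $\chi^j$ equal one with probability tending to one. Markov's inequality completes the proof. □

The next three lemmas concern Example 4.1 with $p$ large. They are stated in the original units of the response.

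**Lemma 4.2.** *If $\mu$ is admissible and $\mu_1(\Theta)\le C/2$, some $f\in S_{2B+2}$ satisfies, at every site,*

$$|f-s_\star-F_\mu|\le Kp^{9A_2}B^{-(1+A_2)/2}.$$

**Proof:** Complete each $\mu_l$ to total mass $C/2$ with an atom at the origin. Put

$$\ell_{l,\omega}(x)=x_0+(1+\tfrac\eta2)\,v^l(\omega/p^2)\cdot x',\qquad f_\mu=-\frac C2+\sum_{l,\omega}\mu_l(\omega)1_{\{\ell_{l,\omega}\ge0\}}.$$

All these half-spaces contain $x_\nu^+$ and exclude $x_\nu^-$, at every level. Each of the other four frame points lies in all half-spaces of one family and in none of the other. So $f_\mu=s_\star$ at all frame points and at the base site.

At a test point of level $p$, $f_\mu=\mu_1(J)-\mu_2(J')$. This vanishes at the null point. It also vanishes at gate points, since $J_-$ and $J_+$ meet $\Theta$ in the same set, and that set depends on at most one of $a_1,\dots,a_d,b$.

At a test point of an earlier level $p'$, the constant term of $z_J$ is at most $-(p')^{-8}$, whereas $\|\omega/p^2\|_\infty\le1/p$. Every atom therefore acts there as the origin does, and $f_\mu=0$.

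Hence $f_\mu=s_\star+F_\mu$. At every site, $|\ell_{l,\omega}|\ge\eta/K$. Replace each indicator by $\phi(\tau_{2B+2}\ell_{l,\omega}/K)$ and apply Assumption 2.1. Clipping cannot increase the error, since $|f_\mu|\le C/2\le\xi$. □

**Lemma 4.3.** *Let $f\in S_{2B+2}$ satisfy $|f|<\xi$ at all sites where $s_\star=0$, and put $e=\max_{\mathcal X_0}|f-s_\star|$. There is an admissible $\mu$ such that, at all sites outside $\mathcal X_0$,*

$$|f-F_\mu|\le K(p^3e+p/B).$$

**Proof:** The sigmoid $\phi$ is a continuous distribution function. Thus both $\phi(a\cdot x-b)$ and $1-\phi(a\cdot x-b)$ are averages of indicators of parallel closed half-spaces. Before clipping, $f$ is therefore a constant plus $\int1_H\,d\mathsf m(H)$, where $\mathsf m$ is a positive measure of mass at most $C$. Clipping is inactive at the sites where $s_\star=0$. We discard a small part of $\mathsf m$ and classify the rest.

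*The frame.* For each $\nu\in\mathcal N$,

$$C-2e\le f(x_\nu^+)-f(x_\nu^-)\le\mathsf m\{H:x_\nu^+\in H,\ x_\nu^-\notin H\}.$$

Discard the half-spaces that fail any of these conditions. Their mass is at most $Ke$. The condition for $\nu=0$ lets us write each survivor as $\{\ell\ge0\}$ with $\ell(x)=x_0+t+v\cdot x'$. The other conditions give $v\in(1+\eta)\mathcal P$. Survivors coming from one hidden unit have the same $v$.

Survivors are nondecreasing in $x_0$. So those separating $(\frac13,x')$ from $(-\frac13,x')$, for $x'=(\pm1;0;0)$, have mass at most $Ke$. Discard them too. If $v_0$ is the first coordinate of $v$, we now have $\big||t|-|v_0|\big|\ge\frac13$.

If $|t|\ge\frac13$, the indicator is constant on all test points, since there $|v\cdot x'|\le(1+\eta)/4$.

Otherwise $\frac13+|t|\le|v_0|\le(1+\eta)/3$, so $|t|\le\eta/3$. Write $v/(1+\eta)$ as a convex combination of the three sets defining $\mathcal P$. One of the sets $v^l([0,1]^r)$ has weight at least $1-\eta$. Hence $\|v-v^l(\omega/p^2)\|_\infty\le3\eta$ for some $\omega\in[0,p^2]^r$, which we choose once for each hidden unit. For $J=\{A\ge c\}$ and $J'=\{A'\ge c'\}$, up to an error of at most $9\eta p^5\le\zeta/2$,

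$$8p^5\ell(x(J,J'))=\begin{cases}A(\omega)-c,&l=1,\\ c'-A'(\omega),&l=2.\end{cases} \tag{13}$$

*The gates.* By (13), each surviving indicator is at least as large at the first point of a gate as at the second. It separates the two points when $A(\omega)\in[c+2\zeta,c'-2\zeta]$. The values of $f$ at these points differ by at most $2e$, so the separating survivors have mass at most $Ke$. Discard them for all gates, losing mass at most $Kp^2e$.

Each remaining $\omega$ is now coordinatewise within $2\zeta$ of an integer point $\omega^\circ$. For every form in use, $|A(\omega)-A(\omega^\circ)|\le2rD\zeta\le\frac14$. The gates therefore force $\omega^\circ\in\Theta\cup\{0\}$.

At every test site of level $p$, the indicator equals $1_J(\omega^\circ)$ if $l=1$, and $1-1_{J'}(\omega^\circ)$ if $l=2$. For half-integer thresholds this follows from (13). For a gate, (13) gives the value at one of its two points, and the two values agree.

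Let $\mu_l(\omega^\circ)$ be the surviving mass assigned to $(l,\omega^\circ)$, for $\omega^\circ\in\Theta$. Subtracting the value at the null point gives, at all these sites,

$$|f(x(J,J'))-\mu_1(J)+\mu_2(J')|\le Kp^2e. \tag{14}$$

The pair has at most $2B+2$ atoms, since each hidden unit contributes at most one.

*Admissibility.* By (14) at the coordinate gates, corresponding marginals of $\mu_1$ and $\mu_2$ differ by at most $Kp^3e$ in $\ell^1$. Remove the lightest atoms until at most $2B-dp$ remain. This removes mass at most $Kp/B$.

The differences between the marginals are the marginals of a signed measure supported on the coordinate axes of $\mathbb A\times\{0,1\}$. This measure has at most $dp$ atoms and total variation at most $K(p^3e+p/B)$. Add its positive and negative parts to the appropriate members of the pair. The marginals now agree, and (14) gives the lemma. □

**Lemma 4.4.** *Assumption 4.3 holds. Moreover, if $F_\mu$ is a positive multiple of a member of $\mathcal U$, then $\mu_1(\Theta)\le Kp^5\sqrt B\,|F_\mu|_{\mathcal X_1}$.*

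**Proof:** Put $\bar\mu_l(a)=\mu_l(a,0)+\mu_l(a,1)$ and $\alpha(a)=\mu_1(a,1)-\mu_2(a,1)$. On the noisy and check sites, $F_\mu=R\alpha$. Normalize so that $|R\alpha|_\Omega=1$. By the definition of $\mathcal U$, the root mean square of $F_\mu$ on the shift sites, and on the check sites, is at most

$$\delta:=\epsilon^{3/2}/\gamma=p^{-245}.$$

*The vector $\alpha$ is nearly a multiple of a ternary word.* On the shift sites, $F_\mu=R(\bar\mu_1-V_i\bar\mu_2)$, where $V_0$ is the identity and $V_i$ shifts coordinate $i$ cyclically. By (4), $\|\bar\mu_1-V_i\bar\mu_2\|_2\le Kp^2\delta$ for all $i$. Every translation of $\mathbb Z_p^d$ is a product of at most $dp$ shifts. Averaging over translations gives

$$\|\bar\mu_l-t\|_2\le Kp^3\delta\quad(l=1,2),\qquad t=\mu_1(\Theta)/B .$$

There are $2B$ cells $(l,a)$ and at most $2B$ atoms. So cells with two atoms are no more numerous than empty cells. The number of empty cells, multiplied by $t^2$, is at most $Kp^6\delta^2$.

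The distance from $\mu_l(a,1)$ to $\{0,t\}$ is at most $|\bar\mu_l(a)-t|$, plus $t$ if the cell has two atoms. Consequently some $\psi\in\{0,\pm1\}^{\mathbb A}$ satisfies

$$\|\alpha-t\psi\|_2\le Kp^3\delta. \tag{15}$$

Now (5) gives $1\le Kp^4\delta+pt\|\psi\|_2^2/\sqrt B$. Also $\|\psi\|_2^2\le B$, and $t\|\psi\|_2\le3D$ by (4). Therefore $\lambda=t\sqrt B$ satisfies

$$1/(2p)\le\lambda\le Kp^5. \tag{16}$$

This proves the bound on $\mu_1(\Theta)$.

*Two words are very close or far apart.* Take a second pair, normalized in the same way and marked by primes. Put

$$z=\|\psi-\psi'\|_2/\sqrt B,\qquad\tilde\alpha=\alpha/\lambda-\alpha'/\lambda'.$$

By (15) and (16), $\tilde\alpha$ is within $Kp^4\delta$ of $(\psi-\psi')/\sqrt B$ in $\ell^2$. Also $|R\tilde\alpha|_{\Omega'}\le4p\delta$. An integer vector has $\ell^1$ norm at most its squared $\ell^2$ norm. Thus (5) and then (4) give

$$|R\tilde\alpha|_\Omega\le pz^2+Kp^5\delta,\qquad z\le Kp^3z^2+Kp^7\delta .$$

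Hence either $z\le Kp^7\delta$ or $z\ge p^{-3}/K$.

The distance between the two directions is $|R\alpha-R\alpha'|_\Omega$. In the first case it is at most $2\lambda|R\tilde\alpha|_\Omega\le Kp^{10}\delta\le\epsilon$. In the second case, comparison of coordinates gives

$$\|t\psi-t'\psi'\|_2\ge\min(t,t')\|\psi-\psi'\|_2\ge z/(2p).$$

By (15) and (4), the distance is then at least $p^{-6}/K\ge\gamma$. □

**Proof of Theorem 2.1:** We first finish verifying Example 4.1. All estimates are uniform over the earlier levels and over $n$ in (6).

*Assumption 4.2(a).* If $F_\mu=\sigma tu$ with $u\in\mathcal U$ and $0<t\le\sqrt N$, then $|F_\mu|\le\sigma\epsilon$ by (7). More precisely, (6) gives

$$|F_\mu|_{\mathcal X_1}\le\sigma\sqrt{N/(n\epsilon^6)}\le\sigma\epsilon/\sqrt N .$$

Lemma 4.4 now gives $\mu_1(\Theta)\le C/2$. For $t=0$ take $\mu=0$. The error in Lemma 4.2, in units of $\sigma$, has norm at most

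$$K\sqrt n\,(\ln p)\,p^{9A_2}B^{-(1+A_2)/2}\le K\sqrt N\,p^{758+9A_2-dA_2/2}\le\epsilon\sqrt N .$$

*Assumption 4.2(b).* Suppose $\|f-s_\star\|\le5\sigma\sqrt N$. By (7), Lemma 4.3 applies, and $e\le5\sigma\sqrt{p^3N/n}$. The sites outside $\mathcal X_0$ have mass at most $3\epsilon^3$. The error, in units of $\sigma$, therefore has norm at most

$$K\epsilon^{3/2}p^{9/2}\sqrt N+Kp^4\epsilon^{-3}\le\epsilon\sqrt N .$$

*Assumption 4.4.* We use the pigeonhole argument for partial colorings (Beck, 1981). Sort the words $b\in\{0,1\}^{\mathbb A}$ by their number of ones and by the restriction of $Rb$ to $\Omega'$. There are at most $(B+1)^{1+B/p}\le2^{B/2}$ classes, so one class has at least $2^{B/2}$ words. Greedy selection yields $2^{B/5}$ of them at mutual Hamming distance at least $B/20$.

Fix one selected word $b^0$. For each selected $b$, give $\mu_1$ unit atoms at the points $(a,b(a))$, and give $\mu_2$ unit atoms at the points $(a,b^0(a))$. This pair is admissible. The function $F_\mu$ equals $R(b-b^0)$ on $\mathcal X_1$ and vanishes at all other sites.

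By (5), these functions have root mean square at most $p\sqrt B$ on $\mathcal X_1$. By (4), their mutual distances in that norm are at least $\sqrt{B/20}/(2D)$. Sudakov's inequality gives

$$w\ge p^{-3}\sqrt B/K\ge10\gamma\sqrt N .$$

*The selected network.* Put $m=2B+2$, which is at most $M_n$. In the original units, Theorem 4.1 shows that, with probability tending to one,

$$\mathrm{CV}_m-T_m=o(\sigma^2w^2),\qquad T(s_\star)-T_m\ge(1-o(1))\sigma^2w^2. \tag{17}$$

By (2), $T_{\hat m}\le\mathrm{CV}_{\hat m}\le\mathrm{CV}_m$. Hence $f=\hat s_n^{(c)}$ satisfies

$$T(s_\star)-T(f)\ge\sigma^2w^2/4. \tag{18}$$

The last assertion of Theorem 4.1, together with (6) and $p\le n^{1/(2d)}$, now gives

$$\mathcal E(f)\ge\frac{25\sigma^2\gamma^4N}n\ge2p^{-785}n^{-1/2}\ge2n^{-1/2-2000/q}. \tag{19}$$

To bound $\hat m$, note that Hoeffding's lemma gives $E\exp\{[T(s_\star)-T(f)]/(2\xi^2)\}\le1$ for each fixed $f$. For $m'\le M_n$, discretizing the weights gives a uniform $1/n$-net of $S_{m'}$ with at most $n^{Km'}$ elements. By a union bound, with probability tending to one, $T(s_\star)-T_{m'}\le Km'\ln n$ for all $m'\le M_n$. So (18) implies

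$$\hat m\ge\sigma^2w^2/(K\ln n)\ge n^{1/2-2000/q}.$$

Part (a) follows by using a single level for which (6) holds.

For (b), let $P$ have infinitely many levels, and take $n_i=\lceil N^2\epsilon^{-8}\rceil$ at level $p_i$. Move the mass of all later levels to the base site. For $n\le2n_i$, this changes the law of the sample by at most $Kn_i2^{-p_i}\to0$ in total variation. It increases $\mathcal E$ by at most a factor of two. Apply the preceding bounds to the modified distribution. □

**Proof of Theorem 2.2:** In every $L^2$ probability space, half-space indicators in $\mathbb R^q$ have covering numbers at most $K\delta^{-2q}$ at radius $\delta$ (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Their closed convex hull therefore has metric entropy at most $K\delta^{-2q/(q+1)}$ (van der Vaart & Wellner, 1996, Theorem 2.6.9). By the representation used in Lemma 4.3, the same entropy bound holds for $\bigcup_mS_m$. It also holds for the excess losses $g_f=(Y-f)^2-(Y-s)^2$, which satisfy $Pg_f^2\le16\xi^2Pg_f$.

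Suppose a bounded class satisfies $Pg^2\le KPg$ and has uniform entropy at most $K\delta^{-2\vartheta}$, with $0<\vartheta<1$. Then $E\sup_g(Pg-2P_ng)_+\le Kn^{-1/(1+\vartheta)}$, where $P_n$ here is the empirical measure. This is Theorem 3.3 of Bartlett, Bousquet, & Mendelson (2005) combined with Theorem 2.1 of van der Vaart & Wellner (2011).

Taking $\vartheta=q/(q+1)$ gives a random variable $\Xi\ge0$ such that

$$\tfrac n2\,\mathcal E(f)\le T(f)-T(s)+\Xi\quad\text{for all }f\in\textstyle\bigcup_mS_m,\qquad E\,\Xi\le Knr_n. \tag{20}$$

Let $m=M_n$ and $a_n=\min_{S_m}\mathcal E$. Applying (20) to samples of size $n-1$ gives

$$E[\mathrm{CV}_m-T(s)]=\sum_jE\,\mathcal E(\hat s_m^j)\le n(2a_n+Kr_n). \tag{21}$$

Finally, apply (20) to $\hat s_n^{(c)}$ and use $T_{\hat m}\le\mathrm{CV}_m$. □

**Proof of Corollary 2.1:** For $P\in\mathcal D$, the network of Remark 2.1 gives $a_n\le KM_n^{-1-A_2}\le Kr_n$. Theorems 2.1(a) and 2.2 then give the first assertion. The on-line excess error is the average of the risks at sample sizes up to $n$. At $n=2n_i$, Theorem 2.1(b) applies to half of those sizes. □

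**Proof of Theorem 2.3:** By (20), $\min_mT_m\ge T(s)-\Xi$. Chebyshev's and Markov's inequalities show that $\min_mT_m\ge\sigma_0^2n/2$ outside an event of probability at most $Kr_n$. We always have $T_m-4\xi^2\le T_m^j\le T_m\le4\xi^2n$. Outside the exceptional event, therefore, for large $n$ and uniformly in $m$,

$$\Lambda_m=n\ln T_m+n\,\mathrm{CV}_m/T_m+O(1).$$

With (2), this gives

$$\Lambda_{m'}-\Lambda_m\ge n\ln\frac{T_{m'}}{T_m}-\frac{n(\mathrm{CV}_m-T_m)}{T_m}-K. \tag{22}$$

(a) Take $m=M_n$, so that $T_{m'}\ge T_m$ for all $m'$. Nonnegativity of relative entropy gives $\sum_{m'}\beta_{m'}(\Lambda_{m'}-\Lambda_m)\le2\ln(1/Q(m))$. Together with (22), this yields

$$\sum_{m'}\beta_{m'}(T_{m'}-T_m)\le K(\mathrm{CV}_m-T_m+\ln n).$$

By (20) and the convexity of $\mathcal E$,

$$n\,\mathcal E(\hat s_n^{(cmix)})\le K\big(\mathrm{CV}_m-T(s)+\Xi+\ln n\big).$$

The right side is always nonnegative, and (21) bounds its expectation. The exceptional event adds at most $Kr_n$ to the risk.

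(b) Take $m=2B+2$ and work on the event (17). If $T_{m'}\ge T_m+\sigma^2w^2/2$, then (22) gives $\Lambda_{m'}-\Lambda_m\ge\sigma^2w^2/K$, which exceeds a positive power of $n$. Such models have total weight at most $1/n$. By convexity,

$$T(\hat s_n^{(cmix)})\le T_m+\sigma^2w^2/2+4\xi^2 .$$

So the mixture satisfies (18), and hence (19). The passage to a single distribution and the proof of Corollary 2.1 apply unchanged. □
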